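\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem*{introthm}{Theorem 1}
\newtheorem*{stabthm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dgm}{\operatorname{dgm}}
\newcommand{\reach}{\operatorname{reach}}

\begin{document}
\title{Persistence Diagram Estimation: Parametric Rates from One Retraction Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A discontinuous signal observed in Gaussian white noise cannot in general be recovered in sup norm, but its persistence diagram may still be estimated accurately. Henneuse showed that an estimator built on image persistence attains the parametric rate for piecewise-constant signals under a $\mu$-reach condition. We give a short proof of this theorem. All the geometry follows from one retraction lemma, which we prove by summing a geometric series. The lemma implies that the estimator is exact in the absence of noise, and the noise is then handled by inclusions alone. The argument halves the original error bound. We also show that the originally stated grid step has to be reduced in dimension four and above.
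\end{abstract}

\section*{Introduction}
The persistence diagram of a function records the levels at which homology classes of its sublevel sets are born and die. It is one of the main descriptors of Topological Data Analysis, and a basic statistical question is how well it can be recovered from noisy data.

Early answers, such as those of \cite{BK07} for parametric densities and \cite{BCKL10} for regression, estimate the function first and then compute the diagram of the estimate. The sup-norm stability theorem \citep{CSEH07} controls the error of such a method, provided that the function can be estimated uniformly. This rules out jumps at unknown locations.

\cite{BMT17} work instead with the image of the map induced in homology by two nested level set estimators. They reach very general functions, at a fixed precision. Rates for discontinuous signals were obtained by \cite{HenHolder}, who treats piecewise H\"older functions with a jump set of positive reach. Corners and multiple points are allowed in \cite{Hen}, where an image persistence estimator is shown to attain the parametric rate for piecewise-constant signals. This is the theorem we reprove. A related result for densities, in homological degree zero, appears in \cite{HenModes}.

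The proof in \cite{Hen} imports two geometric results. One is an estimate on offsets \citep[Lemma 3.1]{CCLT07}. The other is a deformation retraction theorem \citep[Theorem 12]{KSCRW20}, supplemented by a length bound for the flow used to prove it. From these, an interleaving between the true and estimated modules is built and checked on four diagrams. Tameness is proved separately.

\medskip
\noindent The setting is as follows. Write $Q=[0,1]^d$. We observe
$$dX_t=f(t)\,dt+\theta\,dW_t,\qquad t\in Q,$$
where $W$ is a $d$-parameter Wiener field and $\theta>0$. The target is the diagram $\dgm(f)$ of the sublevel sets $\F_\lambda=\{x\in Q: f(x)\le\lambda\}$. Given $\mu\in(0,1]$ and $R_\mu>0$, the class $S_d(\mu,R_\mu)$ consists of the signals with the three properties below.
\begin{itemize}
\item \textbf{A1.} There are open subsets $M_1,\dots,M_l$ of $Q$, whose closures cover $Q$, such that $f$ takes a constant value $\lambda_i$ on each $M_i$.
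\item \textbf{A2.} For every $x\in Q$, $f(x)$ is the lower limit of $f(y)$ as $y\to x$ within $\bigcup_i M_i$.
\item \textbf{A3.} For every $I\subset\{1,\dots,l\}$, $\reach_\mu\left(\bigcup_{i\in I}\partial M_i\right)\ge R_\mu$.
\end{itemize}
Boundaries are taken in $\R^d$. With boundaries relative to $Q$ the theorem would be false (Appendix \ref{app:boundary}).

\subsection*{Contribution}
We prove the following statement in every dimension and every homological degree, for the estimator $\widehat{\dgm(f)}$ of \cite{Hen}.
\begin{introthm}
Suppose that the grid step $h$ and the two thickening parameters satisfy condition \eqref{eq:cal} of Section \ref{sec:procedure}. Then, for all $t>0$,
$$\mathbb{P}\left(\sup_{f\in S_d(\mu,R_\mu)}d_b\left(\widehat{\dgm(f)},\dgm(f)\right)\ge t\theta\right)\le 2h^{-d}\exp\left(-h^dt^2/2\right).$$
\end{introthm}
\noindent Condition \eqref{eq:cal} depends only on $d$, $\mu$ and $R_\mu$. It admits the thickening parameters of \cite{Hen} for all $d$, and the grid step stated there for $d\le3$. For $d\ge4$ we give a counterexample to the statement with that step. Dividing the step by $\sqrt d$ repairs it, and so does making the second thickening Euclidean. Our proof covers both repairs (Proposition \ref{prp:cal}).

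The proof is shorter for three reasons.
\begin{itemize}
\item No flow is constructed. A single explicit step reduces the distance to the boundaries by a fixed factor, and its iterates converge to a retraction (Lemma \ref{lmm:retraction}).
\item This lemma replaces both imported results. Outside a sublevel set, it retracts a neighbourhood onto the set. Inside, together with Brouwer's theorem, it shows that the set contains a grid cell near each of its points.
\item Geometry and noise are treated separately. Without noise, inclusion induces an isomorphism from the true module to the estimated one, which also gives tameness. Every map between persistence modules is induced by inclusions, so commutativity is automatic.
\end{itemize}
Beyond textbook facts (partitions of unity, Brouwer's theorem, homotopy invariance of homology), we quote only the algebraic stability theorem, which the original proof also uses.

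Several ideas are borrowed. From \cite{Hen} we keep the double inclusion of Proposition \ref{prp:inclusion}, the use of a retraction with controlled displacement, and the final union bound. Sets admitting such retractions are the $\mathcal L$-retracts of \cite{BK97}. Under a $\mu$-reach condition, statements like Lemma \ref{lmm:retraction} are known through flows; see \cite{KSCRW20} and \citet[Theorem 2.3]{CC24}. Patching descent directions by a partition of unity goes back to \cite{GS77}, and building retractions by successive approximation to \cite{Mic59}; see also \cite{RS08}. Our use of Brouwer's theorem is the classical argument that a map moving the points of a ball by at most its radius must hit the centre. Recovering homology as an image between two offsets is standard \citep{CSEH07,CO08,CGOS11}, as is the stability of image persistence \citep{CSEHM09}.

\medskip
\noindent Section \ref{sec:background} fixes the definitions and Section \ref{sec:procedure} recalls the estimator. Section \ref{sec:convergence} proves Theorem \ref{thm:main}. The appendices concern the original grid step and the boundary convention, and that proof does not depend on them.

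\section{Background}
\label{sec:background}
We collect here the notions needed in the sequel.

\subsection{Persistent Homology}
Throughout, $H_s$ denotes singular homology in degree $s$ over a fixed field. A \textbf{persistence module} $\mathbb V$ is a family of vector spaces $(\mathbb V_\lambda)_{\lambda\in\R}$ with linear structure maps $\mathbb V_\lambda\to\mathbb V_{\lambda'}$, $\lambda\le\lambda'$, which respect identities and composition. It is \textbf{$q$-tame} if these maps have finite rank for $\lambda<\lambda'$. It then has a persistence diagram $\dgm(\mathbb V)$, which depends only on its isomorphism class \citep{CSGO16}. We write $\mathbb V_{f,s}=(H_s(\F_\lambda))_{\lambda\in\R}$, and $\dgm(f)$ for the family of the diagrams of these modules.

The \textbf{bottleneck distance} $d_b$ between two diagrams is the infimum, over matchings, of the largest sup-norm distance between matched points, where points may be matched to the diagonal. For families indexed by $s$, we take the supremum over $s$.

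\begin{defi}
An \textbf{$\varepsilon$-interleaving} of $\mathbb V$ and $\mathbb V'$ consists of linear maps $\mathbb V_\lambda\to\mathbb V'_{\lambda+\varepsilon}$ and $\mathbb V'_\lambda\to\mathbb V_{\lambda+\varepsilon}$ that commute with the structure maps, and whose composites are the structure maps from $\lambda$ to $\lambda+2\varepsilon$.
\end{defi}

\begin{stabthm}[algebraic stability; \citealp{CCGGO09,CSGO16}]
If two $q$-tame modules admit an $\varepsilon$-interleaving, the bottleneck distance between their diagrams is at most $\varepsilon$.
\end{stabthm}

\subsection{Generalized gradient}
We write $|\cdot|$ for the Euclidean norm and $P:\R^d\to Q$ for the nearest-point projection, which is $1$-Lipschitz and fixes $Q$. For a nonempty compact set $K\subset Q$, let $d_K(x)$ be the Euclidean distance from $x$ to $K$, and let $\Gamma_K(x)$ be the set of points of $K$ at that distance from $x$.

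\begin{defi}[\citealp{CCL06}]
For $x\in Q\setminus K$, let $\Theta_K(x)$ be the centre of the smallest ball containing $\Gamma_K(x)$. The \textbf{generalized gradient} and the \textbf{$\mu$-reach} are
$$\nabla_K(x)=\frac{x-\Theta_K(x)}{d_K(x)},\qquad \reach_\mu(K)=\inf\left\{d_K(x): x\in Q\setminus K,\ |\nabla_K(x)|<\mu\right\}.$$
\end{defi}
\noindent As in \cite{Hen}, only points of $Q$ are tested. Testing all of $\R^d$ could only shrink the class $S_d(\mu,R_\mu)$.

We use this definition in one way only. If $x\in Q$ and $0<d_K(x)<\reach_\mu(K)$, there is a unit vector $v$ such that
\begin{equation}
\label{eq:direction}
\langle z-x,v\rangle\ge\mu\,d_K(x)\quad\text{for all }z\in\Gamma_K(x).
\end{equation}
Indeed, put $w=\Theta_K(x)-x$ and $\beta=\min_{z\in\Gamma_K(x)}\langle z-x,w\rangle$. For $t>0$, the smallest ball centred at $x+tw$ that contains $\Gamma_K(x)$ has squared radius $d_K(x)^2-2t\beta+t^2|w|^2$. This is minimal at $t=1$, so $\beta=|w|^2$. Since $|w|\ge\mu\,d_K(x)$, we can take $v=w/|w|$.

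The next lemma is deduced from \eqref{eq:direction} in Section \ref{sec:lemma}.

\begin{lmm}
\label{lmm:retraction}
Let $K\subset Q$ be a nonempty compact set with $\reach_\mu(K)\ge R_\mu$, and let $U=\{x\in Q:d_K(x)<R_\mu\}$. For every $\nu\in(0,\mu)$ there is a continuous map $\pi:U\to K$ such that
$$|\pi(x)-x|\le d_K(x)/\nu\quad\text{for all }x\in U.$$
In particular, $\pi$ fixes every point of $K$.
\end{lmm}

\section{Procedure description}
\label{sec:procedure}
We describe the two steps of \cite{Hen} for an arbitrary array of cell values, so that they can be applied with or without noise. For $E\subset\R^d$, let $E^b$ be the set of points of $\R^d$ at sup-norm distance at most $b$ from $E$. Fix $h>0$ with $1/h\in\mathbb N$, and let $C_h$ be the set of the $h^{-d}$ closed cells of the regular grid of step $h$ on $Q$. Fix also two positive integers $m$ and $n$, which are $\lceil r_1\rceil$ and $\lceil r_2\rceil$ in the original notation. Let $a=(a_H)_{H\in C_h}$ be an array of real numbers.

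\medskip
\noindent\textbf{Step 1: thickened sublevel sets.} For $\lambda\in\R$, set
$$A_\lambda(a)=\Big(\bigcup_{H\in C_h:\ a_H\le\lambda}H\Big)^{mh}.$$

\noindent\textbf{Step 2: image module.} Set $B_\lambda(a)=A_\lambda(a)^{nh}$ and
$$\mathbb I_s(a)_\lambda=\operatorname{Im}\big(H_s(A_\lambda(a))\to H_s(B_\lambda(a))\big).$$
This map and the structure maps of $\mathbb I_s(a)$ are induced by inclusions. The module is $q$-tame because $A_\lambda(a)$ is a finite cubical complex.

\medskip
\noindent We use two arrays, the observed and the noiseless cell averages:
$$\hat a_H=h^{-d}\int_H dX,\qquad \bar a_H=h^{-d}\int_H f.$$
The estimator $\widehat{\dgm(f)}$ is the family of the diagrams of $\mathbb I_s(\hat a)$, $s\ge0$.

\medskip
\noindent\textbf{Calibration.} We require
\begin{equation}
\label{eq:cal}
m\ge\sqrt d/\mu,\qquad n\ge\sqrt d\,(1+2/\mu)(m+1),\qquad \sqrt d\,(m+n+1)\,h<R_\mu.
\end{equation}
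These can always be met by choosing $m$, $n$ and $h$ in that order.

\section{Convergence results}
\label{sec:convergence}
In this section we prove Theorem \ref{thm:main}. We fix $f\in S_d(\mu,R_\mu)$ and write $A_\lambda=A_\lambda(\bar a)$ and $B_\lambda=B_\lambda(\bar a)$ for the noiseless sets.

\subsection{Main proof}
The theorem rests on two deterministic statements, each about a single level $\lambda\in\R$. They are proved in Sections \ref{sec:inclusion} and \ref{sec:retraction}.

\begin{prp}
\label{prp:inclusion}
If $m\ge\sqrt d/\mu$ and $\sqrt d\,h<R_\mu$, then $\F_\lambda\subset A_\lambda\subset\F_\lambda^{(m+1)h}$.
\end{prp}

\begin{prp}
\label{prp:retraction}
Under \eqref{eq:cal}, there is a continuous map $\sigma:B_\lambda\to\F_\lambda$, equal to the identity on $\F_\lambda$, such that the segment $[x,\sigma(x)]$ lies in $B_\lambda$ for every $x\in A_\lambda$.
\end{prp}

\noindent The noise enters only through $\|W\|_h=h^{-d}\max_{H\in C_h}\left|\int_H dW\right|$, which does not depend on $f$.

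\begin{thm}
\label{thm:main}
Under \eqref{eq:cal}, every $f\in S_d(\mu,R_\mu)$ has $q$-tame modules $\mathbb V_{f,s}$ and satisfies
\begin{equation}
\label{eq:pathwise}
d_b\left(\widehat{\dgm(f)},\dgm(f)\right)\le\theta\|W\|_h.
\end{equation}
Consequently, for all $t>0$,
$$\mathbb{P}\left(\sup_{f\in S_d(\mu,R_\mu)}d_b\left(\widehat{\dgm(f)},\dgm(f)\right)\ge t\theta\right)\le 2h^{-d}\exp\left(-h^dt^2/2\right).$$
\end{thm}

\begin{proof}
\emph{Exactness without noise.} Let $\iota_\lambda:H_s(\F_\lambda)\to H_s(B_\lambda)$ be induced by inclusion. It is injective, because $\sigma$ induces a left inverse. Its image is contained in $\mathbb I_s(\bar a)_\lambda$, because $\F_\lambda\subset A_\lambda$. Conversely, the inclusion $A_\lambda\to B_\lambda$ is homotopic, along the segments $[x,\sigma(x)]$, to a map with values in $\F_\lambda$. So the image of $\iota_\lambda$ is all of $\mathbb I_s(\bar a)_\lambda$. Being induced by inclusions, the $\iota_\lambda$ commute with the structure maps. Hence
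\begin{equation}
\label{eq:exact}
\mathbb V_{f,s}\cong\mathbb I_s(\bar a),
\end{equation}
and in particular $\mathbb V_{f,s}$ is $q$-tame.

\emph{Effect of the noise.} The entries of $\hat a$ and $\bar a$ differ by at most $\varepsilon=\theta\|W\|_h$. Thus $A_\lambda(\bar a)\subset A_{\lambda+\varepsilon}(\hat a)$ and $B_\lambda(\bar a)\subset B_{\lambda+\varepsilon}(\hat a)$, which gives a map $\mathbb I_s(\bar a)_\lambda\to\mathbb I_s(\hat a)_{\lambda+\varepsilon}$. The same holds with the arrays exchanged. All these maps are induced by inclusions, so they form an $\varepsilon$-interleaving. By algebraic stability,
\begin{equation}
\label{eq:noise}
d_b\big(\dgm(\mathbb I_s(\hat a)),\dgm(\mathbb I_s(\bar a))\big)\le\theta\|W\|_h.
\end{equation}
Together with \eqref{eq:exact}, this proves \eqref{eq:pathwise}.

\emph{Tail bound.} By \eqref{eq:pathwise}, the event in the statement is contained in $\{\|W\|_h\ge t\}$, so the bound will hold even in outer probability. Each of the $h^{-d}$ variables $h^{-d/2}\int_HdW$ is standard Gaussian, and a union bound gives $\mathbb P(\|W\|_h\ge t)\le2h^{-d}\exp(-h^dt^2/2)$.
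\end{proof}

\begin{crl}
Under \eqref{eq:cal}, for every $p\ge1$,
$$\sup_{f\in S_d(\mu,R_\mu)}\mathbb E\left[d_b\left(\widehat{\dgm(f)},\dgm(f)\right)^p\right]\lesssim\theta^p.$$
\end{crl}
\begin{proof}
Take $p$-th moments in \eqref{eq:pathwise}. Those of $\|W\|_h$ are finite and do not depend on $f$ or $\theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:inclusion}}
\label{sec:inclusion}
We first fix notation for this subsection and the next. Intersecting $M_i$ with $(0,1)^d$ changes neither its closure nor its boundary, so we may take it open in $\R^d$. By \textbf{A1} and \textbf{A2}, $f(x)=\min\{\lambda_i:x\in\overline{M_i}\}$. Put
$$F=\F_\lambda=\bigcup_{\lambda_i\le\lambda}\overline{M_i},\qquad K=\bigcup_{\lambda_i\le\lambda}\partial M_i,\qquad \Omega=F\setminus K=\Big(\bigcup_{\lambda_i\le\lambda}M_i\Big)\setminus K.$$
The set $\Omega$ is open, so $\partial F\subset K\subset F$. It is dense in $F$, because boundaries of open sets are nowhere dense. If $F$ is empty, so are $A_\lambda$ and $B_\lambda$, and both propositions are trivial. Otherwise $K$ is nonempty, and Lemma \ref{lmm:retraction} applies to it by \textbf{A3}.

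\begin{proof}[Proof of Proposition \ref{prp:inclusion}]
A cell with $\bar a_H\le\lambda$ meets $F$, so it lies in $F^h$. This gives the upper inclusion.

For the lower one, since $A_\lambda$ is closed, it suffices to treat $x\in\Omega$. Let $D$ be the closed Euclidean ball of centre $x$ and radius $r=\sqrt d\,h/\mu$. We claim that some $y\in D\cap F$ has $d_K(y)\ge\mu r=\sqrt d\,h$.

If not, by compactness there is $\nu\in(0,\mu)$ such that $d_K\le\nu r<R_\mu$ on $D\cap F$. With $\pi$ given by Lemma \ref{lmm:retraction}, define
$$g(y)=\begin{cases}x+y-\pi(y)&\text{if }y\in D\cap F,\\ x&\text{if }y\in D\setminus\Omega.\end{cases}$$
These two closed sets cover $D$ and meet in $D\cap K$, where the formulas agree. So $g$ is continuous. It maps $D$ to itself because $|y-\pi(y)|\le r$ on $D\cap F$. By Brouwer's theorem it has a fixed point $y$. In the first case $x=\pi(y)\in K$, and in the second $x=y\notin\Omega$. Both contradict $x\in\Omega$, which proves the claim.

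Take $y$ as in the claim. The open ball of centre $y$ and radius $\sqrt d\,h$ meets $F$ and avoids $\partial F$, so it lies in $F$, as does its closure. A cell $H$ containing $y$ therefore lies in $F$, and $\bar a_H\le\lambda$. Since $|x-y|\le r\le mh$, we get $x\in A_\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:retraction}}
\label{sec:retraction}
We now apply Lemma \ref{lmm:retraction} on the other side of $K$.

\begin{proof}[Proof of Proposition \ref{prp:retraction}]
By Proposition \ref{prp:inclusion} and \eqref{eq:cal},
\begin{equation}
\label{eq:distances}
d_F\le\sqrt d\,(m+1)h\ \text{ on }A_\lambda,\qquad d_F\le\sqrt d\,(m+n+1)h<R_\mu\ \text{ on }B_\lambda.
\end{equation}
Since $F\subset Q$, both $|P(x)-x|$ and $d_F(P(x))$ are at most $d_F(x)$. Since $\partial F\subset K\subset F$, we have $d_K=d_F$ outside $\Omega$. Taking $\pi$ from Lemma \ref{lmm:retraction} with $\nu=\mu/2$, we can therefore define, for $x\in B_\lambda$,
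$$\sigma(x)=\begin{cases}P(x)&\text{if }P(x)\in F,\\ \pi(P(x))&\text{if }P(x)\notin\Omega.\end{cases}$$
Both conditions are closed, and the formulas agree when both hold. So $\sigma$ is continuous, takes values in $F$ and fixes $F$. For $x\in A_\lambda$,
$$|\sigma(x)-x|\le(1+2/\mu)\,d_F(x)\le\sqrt d\,(1+2/\mu)(m+1)h\le nh.$$
Hence $[x,\sigma(x)]\subset A_\lambda^{nh}=B_\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lmm:retraction}}
\label{sec:lemma}
It remains to construct $\pi$.

\begin{proof}[Proof of Lemma \ref{lmm:retraction}]
Put $\tau=\mu-\nu$ and $\kappa=\nu+\tau/2<\mu$. For a unit vector $v$, let
$$O_v=\{x\in U\setminus K:\ \langle z-x,v\rangle>\kappa\,d_K(x)\text{ for all }z\in\Gamma_K(x)\}.$$
This set is open in $U\setminus K$: if $x_j\to x$ and $z_j\in\Gamma_K(x_j)$ violates the inequality at $x_j$, then any limit point of $(z_j)$ lies in $\Gamma_K(x)$ and violates it at $x$. By \eqref{eq:direction}, the sets $O_v$ cover $U\setminus K$. Averaging the vectors $v$ with a subordinate partition of unity gives a continuous field $u$ on $U\setminus K$ such that
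$$|u(x)|\le1\qquad\text{and}\qquad\langle z-x,u(x)\rangle\ge\kappa\,d_K(x)\quad\text{for all }z\in\Gamma_K(x).$$
Set $u=0$ on $K$. The product $d_K\,u$ is then continuous on $U$, and so is
$$T(x)=P\big(x+\tau\,d_K(x)\,u(x)\big).$$
Let $z\in\Gamma_K(x)$. As $P$ is $1$-Lipschitz and fixes $x$ and $z$, we have $|T(x)-x|\le\tau\,d_K(x)$ and
$$d_K(T(x))^2\le|x+\tau\,d_K(x)u(x)-z|^2\le(1-2\tau\kappa+\tau^2)\,d_K(x)^2=(1-2\tau\nu)\,d_K(x)^2.$$
Thus $d_K(T(x))\le(1-\tau\nu)\,d_K(x)$. In particular $T$ maps $U$ to itself, and its iterates satisfy
$$d_K(T^j(x))\le(1-\tau\nu)^jd_K(x),\qquad|T^{j+1}(x)-T^j(x)|\le\tau(1-\tau\nu)^jd_K(x).$$
So $T^j$ converges uniformly to a continuous map $\pi:U\to K$, and
$$|\pi(x)-x|\le\tau\,d_K(x)\sum_{j\ge0}(1-\tau\nu)^j=d_K(x)/\nu.$$
This proves the lemma and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}
The isomorphism \eqref{eq:exact} explains the parametric rate. On a grid that does not depend on $\theta$, the diagram of $f$ is exactly a $1$-Lipschitz function of finitely many cell averages. Estimating it thus reduces to estimating a Gaussian mean in fixed dimension. The resulting bound is $\theta\|W\|_h$, compared with $2\theta\|W\|_h$ in \cite{Hen}. For fixed $d$, condition \eqref{eq:cal} also allows $n$ of order $\mu^{-2}$ instead of $\mu^{-3}$.

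The last inequality in \eqref{eq:cal} carries a factor $\sqrt d$ because the thickenings use the sup norm while the $\mu$-reach is Euclidean. The grid step stated in \cite{Hen} does not account for this factor. The following proposition, proved in Appendix \ref{app:cal}, describes the consequences.

\begin{prp}
\label{prp:cal}
Consider the values of \cite{Hen},
$$m=\big\lceil\sqrt d/\mu\big\rceil,\qquad n=\big\lceil\sqrt d\,(1+2/\mu^2)(\sqrt d+m)\big\rceil,\qquad h_0=R_\mu/(2n),$$
and let $1/h$ be a positive integer.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:cal} holds for $h\le h_0/\sqrt d$. If $d\le3$, it holds for all $h\le h_0$.
\item[(ii)] If Step 2 uses the closed Euclidean $nh$-neighbourhood of $A_\lambda(a)$, the conclusions of Theorem \ref{thm:main} hold for all $d$ and all $h\le h_0$.
\item[(iii)] With the sup-norm thickening, let $d\ge4$, $\mu\le1/\sqrt d$, $R_\mu=1/10$ and $h=h_0$. Then the supremum in Theorem \ref{thm:main} is infinite for every realization of the noise.
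\end{enumerate}
\end{prp}

\noindent As in the original work, the calibration requires lower bounds on $\mu$ and $R_\mu$. We do not address adaptation to these parameters.

\appendix
\section{Proof of Proposition \ref{prp:cal}}
\label{app:cal}
This appendix compares condition \eqref{eq:cal} with the original calibration.

\begin{proof}[Proof of (i)]
The first two inequalities of \eqref{eq:cal} follow from $\mu\le1\le\sqrt d$, which also gives $n\ge3\sqrt d\,(m+1)$. If $h\le h_0/\sqrt d$, then
$$\sqrt d\,(m+n+1)h\le R_\mu\,\frac{m+n+1}{2n}<R_\mu.$$
To allow all $h\le h_0$ we need $(2-\sqrt d)\,n>\sqrt d\,(m+1)$. For $d\le2$ this follows from $3(2-\sqrt2)>1$.

Let $d=3$, so that $m\ge2$. If $m=2$, then $n\ge\lceil9+6\sqrt3\rceil=20$, and $20(2-\sqrt3)>3\sqrt3$. If $m\ge3$, we use $1/\mu^2>(m-1)^2/3$ and $(2-\sqrt3)(\sqrt3+m)\ge3-\sqrt3>5/4$ to get
$$\frac{(2-\sqrt3)\,n}{\sqrt3}>\frac54+\frac56(m-1)^2>m+1,$$
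as required.
\end{proof}

\begin{proof}[Proof of (ii)]
Section \ref{sec:convergence} uses three properties of the second thickening. It preserves inclusions, it contains the closed Euclidean $nh$-neighbourhood, and it satisfies $d_F<R_\mu$ on $B_\lambda$. The first two are clear for the Euclidean thickening. For the third, the second bound in \eqref{eq:distances} becomes
$$d_F\le\big(\sqrt d\,(m+1)+n\big)h\le\tfrac43\,nh\le\tfrac23\,R_\mu.$$
Proposition \ref{prp:inclusion} still applies, since $\sqrt d\,h\le nh<R_\mu$.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $R=R_\mu=1/10$, and note that $1/h_0=20n$ is an integer. Let $c$ be the centre of $Q$ and $e=(1,\dots,1)/\sqrt d$. Let $M_1$ be the union of the two open balls of radius $R$ centred at $c\pm2Re$, and let $M_2=Q\setminus\overline{M_1}$. Set $f=0$ on $\overline{M_1}$ and $f=L>0$ on $M_2$. Then \textbf{A1} and \textbf{A2} hold.

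The two spheres and $\partial Q$ are at mutual distance at least $2R$. So a point of $Q$ at distance in $(0,R)$ from a union of some of these three sets has all its nearest points on one of them. On a sphere the nearest point is unique, and the gradient has norm $1$. On $\partial Q$ the nearest points lie in $k\le d$ orthogonal directions, and the gradient has norm $1/\sqrt k\ge\mu$. Thus \textbf{A3} holds.

Let $0\le\lambda<L$. By Proposition \ref{prp:inclusion}, $B_\lambda$ contains $\F_\lambda^{nh}=\F_\lambda^{R/2}$. This set is connected, because $c$ is within sup-norm distance $R/\sqrt d\le R/2$ of both balls. As $B_\lambda$ is a union of cubes that each meet $\F_\lambda$, it is connected too. For $\lambda\ge L$ it is a cube, and for $\lambda<0$ it is empty.

The diagram of $\mathbb I_0(\bar a)$ is therefore the single point $(0,\infty)$, while that of $\mathbb V_{f,0}$ also contains $(0,L)$. Inequality \eqref{eq:noise} holds for any parameters, so the error is at least $L/2-\theta\|W\|_h$. This is unbounded as $L\to\infty$.
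\end{proof}

\section{On the boundary convention}
\label{app:boundary}
Suppose that the boundaries in \textbf{A3} were taken relative to $Q$. Given any $h$, $m$ and $n$, let $f=-L$ on $\{x_1\le h/2\}$ and $f=0$ elsewhere, with $L>0$. Both pieces have relative boundary $Q\cap\{x_1=h/2\}$. This set is convex and has infinite $\mu$-reach, so $f$ would belong to the class.

The diagram of $\mathbb V_{f,0}$ contains $(-L,\infty)$. All cell averages are at least $-L/2$, so $\mathbb I_0(\bar a)$ vanishes below that level. By \eqref{eq:noise}, the error is at least $L/2-\theta\|W\|_h$, which is again unbounded in $L$. Under this convention the theorem would fail for every choice of parameters.

\end{document}
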